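# Causal Inference with Coupled Text Generation: Near-Root-$N$ Estimation under Unknown Confounding Features in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the causal effect of one feature of a generated text when the other features that affect the outcome are unknown. Existing guarantees assume that these confounding features can be learned from a representation whose dimension often exceeds the number $N$ of respondents. We show that they need not be learned if the texts are generated differently. Suppose that the generator's internal representation contains Gaussian noise, that a linear probe can certify the treatment feature, and that the confounding features are arbitrary functions of an unknown linear projection whose correlation with the probe is at most $\rho<1$. We propose a design in which all texts share a random low-dimensional slice of the noise, while each text keeps its original distribution. For every $\varepsilon>0$, the average treatment effect can then be estimated with error $O(N^{-\min\{1/2,\,1-\rho^2\}+\varepsilon})$. The bound is free of the dimensions of the representation and the confounding features, and it requires no smoothness, sparsity, or nuisance convergence rate. In high dimensions, no design improves the exponent. With independently generated texts, by contrast, the error of every estimator can decay more slowly than any power of $N$.

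**Key Words:** causal inference, deep generative models, experimental design, minimax rates, unstructured treatments

## 1 Introduction

A researcher who wants to know whether a military background makes a candidate biography more appealing must separate this feature from everything else the biography says. Nobody has a list of the other relevant features. Adjusting for the whole text is impossible, because the text determines the treatment.

Imai and Nakamura (2024) approach this problem with GenAI-Powered Inference (GPI). They generate texts independently, record the generator's internal representation, and learn from it a *deconfounder* that summarizes the confounding features. Their inference requires the deconfounder to be estimated faster than $N^{-1/4}$. Yet their representation has 4,096 coordinates even after pooling, and their samples contain roughly 2,000 to 5,300 observations. This leaves the central question open. Does access to the generator permit accurate causal inference when there are too few respondents to learn the confounding features?

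We answer this question for generators with Gaussian internal noise and confounding features that depend on an unknown linear projection of the representation. The answer turns on whether the researcher only observes the representation or also controls it.

We first introduce the *slice design* (Section 2). It correlates the noise across texts without changing the distribution of any one text. We then identify the average treatment effect (ATE) and construct an estimator that fits no deconfounder, outcome model, or propensity score (Section 3). Our main result, Theorem 2, bounds its error in every dimension by a constant times $N^{-\alpha+\varepsilon}$, where

$$\alpha=\min\{1/2,\ 1-\rho^2\}$$

and $\rho$ measures how entangled the treatment probe is with the confounding features.

Section 4 gives lower bounds. The table summarizes the worst-case mean absolute error when the dimension is at least $N$. A *threshold feature* is present when a probe score is positive, and a *band feature* is present when the score lies in a bounded interval.

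| Design | Threshold feature | Band feature |
|---|---|---|
| Independent texts, any estimator | at least $N^{-(1-\rho^2)/2-o(1)}$ | slower than every power of $N$ |
| Slice design, proposed estimator | $O(N^{-\alpha+\varepsilon})$ | $O(N^{-\alpha+\varepsilon})$ |
| Any sequential design, any estimator | at least $N^{-\alpha-o(1)}$ | at least $N^{-\alpha-o(1)}$ |

The last bound also applies to an oracle who knows the confounding features and uses texts with the original distribution. In terms of the exponent, coupling the texts therefore removes the entire cost of not knowing these features.

**Related literature.** The framework of latent text treatments is developed by Fong and Grimmer (2023). Pryzant et al. (2021), Gui and Veitch (2023), and Imai and Nakamura (2024) adjust for learned representations, and Nakamura and Imai (2026) extend GPI to sequences of treatments. Neubrander et al. (2026) study the loss of overlap that occurs when a representation encodes the treatment. Feldman et al. (2026) intervene on the generator by steering, and bound the bias in terms of the confounding that their controls leave out. To our knowledge, no earlier method has a dimension-free, near-parametric guarantee without assuming that adequate controls are available or can be learned.

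Gaussian noise also drives identification in Eckles et al. (2020), who weight a noisy running variable so as to balance a latent confounder. Our probe plays a similar role, and our lower bound for independent texts covers all weights that depend on the probe alone. The slower rate for $\rho^2>1/2$ is an instance of the weak overlap phenomenon of Khan and Tamer (2010).

We borrow several tools. Correlated Gaussian queries give dimension-free tests of low-dimensional structure in De et al. (2019), and random subspaces are used for optimization by Wang et al. (2016). Both require few relevant directions, whereas we allow any number. The max–min combination of pairwise estimators is taken from Juditsky and Nemirovski (2018), who build on Cai and Low (2004). Our weights come from the interpolation formula of Kergin (1980) and Micchelli and Milman (1980), and we also use Richardson extrapolation. The main new step is Lemma S2. It shows that a random slice inherits an unknown invariance of an arbitrary bounded function, to any prescribed order of accuracy.

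## 2 The Experimental Design for Coupled Texts

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\varphi_k$ is the standard normal density on $\mathbb R^k$.

### 2.1 The generative model

A prompt $P$ produces an internal representation $R$, which is decoded into a text or other object $X$. We write $R=(S,Z)\in\mathbb R^r\times\mathbb R^d$. The block $S$ is a linear probe for the treatment feature and has fixed dimension, such as $r=1$. The dimension $d$ of the remaining block is unrestricted.

**Assumption 1 (Gaussian Representation).** *The prompt has an arbitrary distribution from which the researcher can sample. Given $P$, the representation is normal with known mean $(M_S(P),M_Z(P))$ and identity covariance, where $|M_S(P)|\le b$. The text $X$ is a deterministic function of $R$.*

Any fixed, known, positive definite covariance reduces to the identity by a change of coordinates. The marginal distribution of $R$ can be far from normal because $M_Z$ is arbitrary. Flow models and diffusion models with deterministic samplers have a Gaussian latent variable by construction. For a language model with a deterministic encoder, one would add noise to a hidden state before decoding. The ATE then refers to the texts so generated.

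### 2.2 Generating texts from a random slice

Choose positive integers $m$ and $J$ and numbers $0<q_1<\dots<q_J<1$. Put $\bar q=\sqrt{q_J}$ and

$$a_q(\xi)=\sqrt{q/m}\;\xi\;\mathbf 1\{|\xi|^2\le m/\bar q\},\qquad \xi\in\mathbb R^m,$$

so that $|a_{q_j}(\xi)|^2\le\bar q<1$. The slice design has three steps.

1. Draw a single $d\times m$ matrix $\Gamma$ of independent standard normal entries. Form $J$ groups of $n=\lfloor N/J\rfloor$ respondents.
2. For each respondent $i$, independently draw $(P_i,S_i)$ as in Assumption 1, $\xi_i\sim\mathcal N(0,I_m)$, and $W_i\sim\mathcal N(0,I_d)$.
3. If $i$ is in group $j$, let $a_i=a_{q_j}(\xi_i)$ and
$$Z_i=M_Z(P_i)+\Gamma a_i+\sqrt{1-|a_i|^2}\,W_i .$$
Decode $R_i=(S_i,Z_i)$, show the text to respondent $i$, and record the outcome $Y_i$.

Given $(P_i,S_i,\xi_i)$, the vector $Z_i-M_Z(P_i)$ is standard normal. Each text therefore has exactly the distribution in Assumption 1. Every respondent reads one text, and all texts can be produced before the survey begins.

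## 3 The Proposed Methodology

### 3.1 Assumptions and causal quantity of interest

As in Imai and Nakamura (2024), the text determines a binary treatment feature $T=g_T(X)$ and unknown confounding features $U=g_U(X)$.

**Assumption 2 (Potential Outcomes).** *We observe $Y_i=Y_i(T_i,U_i)$. The response functions $Y_i(\cdot,\cdot)$ are measurable with values in $[-1,1]$. They are independent and identically distributed, and independent of all randomization in the design.*

The quantity of interest is

$$\tau=\tau_1-\tau_0,\qquad \tau_t=\mathbb E[Y(t,U)],$$

where the text is drawn as in Assumption 1.

**Assumption 3 (Treatment Probe).** *There are known open balls $\mathcal B_0,\mathcal B_1\subset\mathbb R^r$ such that $S\in\mathcal B_t$ implies $T=t$.*

Outside these balls, $T$ may depend on the whole representation in any way. The assumption can be examined by generating and coding texts, without collecting outcomes.

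Some structure on $U$ is indispensable. Let $S$ and $Z$ be independent standard normal scalars, and set

$$T=\mathbf 1\{S>0\},\qquad U=Z+c\max(-S,0),\qquad Y(t,u)=t\,\mathrm{sign}(u).$$

For every $c$, overlap holds given $U$, the outcome is independent of $R$ given $(T,U)$, and $T$ can be switched with $U$ held fixed. The observed outcome is always $T\,\mathrm{sign}(Z)$, yet $\tau$ ranges over $(-1/2,1/2)$ as $c$ varies. We use the following linear form of separability.

**Assumption 4 (Linear Separability).** *There are an unknown matrix $B$ and an unknown measurable function $f$ such that $U=f(BR)$. Given $P$, the largest canonical correlation between $BR$ and $S$ is at most a known number $\rho\in(0,1)$.*

We impose no further restriction on the rank of $B$. Every network whose first layer is linear has the form $f(BR)$, including the deconfounder implemented by Imai and Nakamura (2024). The form is also in the spirit of the linear representation hypothesis (Park et al., 2024). The next lemma explains the correlation condition.

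**Lemma 1 (Clean Directions).** *Let $\kappa=\rho/\sqrt{1-\rho^2}$. Under Assumptions 1, 2, and 4, there are a $d\times r$ matrix $\Theta$ with $\|\Theta\|\le\kappa$ and measurable functions $\mu_t:\mathbb R^d\to[-1,1]$ such that*

$$\mathbb E[Y(t,U)\mid P,R]=\mu_t(Z+\Theta S),\qquad t=0,1.$$

See Appendix S2.1 for the proof. Moving the representation by $(\delta,-\Theta\delta)$ changes the probe and leaves the confounding features alone. We call these directions *clean*. They are unknown, and ordinary steering along $(\delta,0)$ is in general confounded.

### 3.2 Nonparametric identification

If $\Theta$ were known, we could slide each representation along a clean direction until its probe value fell in $\mathcal B_t$, and weight by the resulting likelihood ratio. Since $\Theta$ is unknown, we construct weights that are valid for two candidate matrices at once.

Fix $p\in(1,2]$ and $\bar\kappa>\kappa$ with

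$$(p-1)\bar\kappa^2<1,\qquad\text{and put}\qquad\gamma=1-1/p. \tag{1}$$

Every $\gamma\in(0,1/2]$ with $\gamma<1-\rho^2$ can be obtained in this way. Let $\mathcal C_m$ be the set of $m\times r$ matrices of norm at most $\bar\kappa$.

Fix a prompt, an arm $t$, and a smooth density $\beta_t$ with compact support in $\mathcal B_t$. For $x=(s,\xi)\in\mathbb R^r\times\mathbb R^m$ and $\delta\in\mathbb R^r$, let

$$\pi(x)=\varphi_r(s-M_S(P))\,\varphi_m(\xi),\qquad \pi_\delta(x)=\pi(x)\,\beta_t(s-\delta).$$

Given $C,C'\in\mathcal C_m$, define

$$v_1=\dots=v_J=(\delta,-C\delta),\qquad v_{J+1}=\dots=v_{2J}=(\delta,-C'\delta).$$

Let $D_k=(-\partial_{v_1})\cdots(-\partial_{v_k})$, where $\partial_v$ is the directional derivative in $x$ and $D_0$ is the identity. Let $\Delta_k=\{\lambda\in[0,1]^k:\sum_j\lambda_j\le1\}$, with integration over $\Delta_0$ meaning evaluation. The weight is

$$w_{C,C'}(x)=\frac1{\pi(x)}\sum_{k=1}^{2J}\int_{\mathbb R^r}\int_{\Delta_{k-1}}(D_{k-1}\pi_\delta)\Big(x+v_k+\sum_{j<k}\lambda_j(v_j-v_k)\Big)\,d\lambda\,d\delta. \tag{2}$$

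It involves no unknown quantity. We suppress its dependence on $t$ and $M_S(P)$.

From now on, $K$ denotes a constant that may change from line to line. It depends only on $r,b,\rho,p,\bar\kappa,J$, the $q_j$, and the pairs $(\mathcal B_t,\beta_t)$. **It never depends on $N$, $m$, $d$, or any unknown quantity.**

**Lemma 2 (Pairwise Balancing Weights).** *For all $C,C'\in\mathcal C_m$, the following hold.*

*(a) $w_{C,C'}(s,\xi)=0$ unless $s\in\mathcal B_t$, and $\int|w_{C,C'}|^p\pi\le K$.*

*(b) The map $(C,C')\mapsto w_{C,C'}$ is $K$-Lipschitz from $\mathcal C_m^2$, with the sum of the operator norms, to $L^1(\pi)$.*

*(c) For every bounded measurable $F$,*

$$\int(1-w_{C,C'})F\pi=\int_{\mathbb R^r}\int_{\Delta_{2J}}\int F(x)\,(D_{2J}\pi_\delta)\Big(x+\sum_{j=1}^{2J}\lambda_jv_j\Big)\,dx\,d\lambda\,d\delta. \tag{3}$$

Appendix S2.2 contains the proof. The derivatives in $D_{2J}$ commute. Hence the imbalance (3) vanishes if $F$ is invariant along the directions of *either* candidate. This yields identification.

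**Theorem 1 (Identification without a Deconfounder).** *Suppose that Assumptions 1–4 hold. Take $J=1$ and $m=d$, and define $A_t(C,C')=\mathbb E[w_{C,C'}(S,Z-M_Z(P))\,Y]$. Then*

$$\tau_t=\max_{C\in\mathcal C_d}\ \min_{C'\in\mathcal C_d}A_t(C,C').$$

The proof, in Appendix S2.3, shows that the row and the column of $A_t$ indexed by $\Theta$ both equal $\tau_t$ throughout. The max–min recovers this value even when $\Theta$ itself is not identified.

### 3.3 Estimation and inference

The sample version of Theorem 1 searches over $dr$ parameters, and its error grows accordingly. The slice design replaces $d$ with $m$. Run the design with $q_1>\kappa^2/\bar\kappa^2$, and proceed as follows.

1. Choose a $1/N$-net $\mathcal G$ of $\mathcal C_m$ in operator norm, with $|\mathcal G|\le(1+2\bar\kappa N)^{mr}$. Let $[\,\cdot\,]_\Lambda$ denote clipping to $[-\Lambda,\Lambda]$, where $\Lambda=\{n/(m\log N)\}^{1/p}$.
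2. For each arm $t$ and group $j$, compute
$$\hat A_{tj}(C,C')=\frac1n\sum_{i\text{ in group }j}[w_{C,C'}(S_i,\xi_i)]_\Lambda\,Y_i,\qquad \hat\tau_{tj}=\max_{C\in\mathcal G}\min_{C'\in\mathcal G}\hat A_{tj}(C,C').$$
3. Extrapolate to $q=0$:
$$\hat\tau=\sum_{j=1}^J\ell_j(\hat\tau_{1j}-\hat\tau_{0j}),\qquad \ell_j=\prod_{k\ne j}\frac{q_k}{q_k-q_j}.$$

**Theorem 2 (Dimension-Free Estimation of the ATE).** *Under Assumptions 1–4 and the slice design, for all $d,m\ge1$ and $N\ge\max(J,3)$,*

$$\mathbb E|\hat\tau-\tau|\le K\left\{\Big(\frac{m\log N}{N}\Big)^{\gamma}+N^{\bar\kappa^2}m^{-J/2}\right\}. \tag{4}$$

*In particular, fix $\varepsilon\in(0,1)$ and choose $\gamma\ge\alpha-\varepsilon/4$, $m=\lceil N^\varepsilon\rceil$, and $J=\lceil(1+2\bar\kappa^2)/\varepsilon\rceil$. Then*

$$\mathbb E|\hat\tau-\tau|\le KN^{-\alpha+\varepsilon}.$$

*The interval $\hat\tau\pm N^{-\alpha+2\varepsilon}$ covers $\tau$ with probability at least $1-KN^{-\varepsilon}$, uniformly over the model and over $d$.*

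The proof is in Appendix S2.4. Its idea is as follows. When $m\ll d$, the slice is nearly orthogonal to every clean direction. Nevertheless, each of its $m$ columns has a component of order one in the range of $\Theta$. A change of size $m^{-1/2}$ in the coefficient vector $a_i$ can therefore offset a unit change in the probe.

This offset disturbs all the other confounding coordinates. After averaging over the private noise $W_i$, however, the $J$th derivative of the disturbance has size $m^{-J/2}$, whatever the dimension and however rough $\mu_t$ is. By (3), only this derivative contributes to the bias.

A second error arises because one slice is not representative of the population of texts. The extrapolation in step 3 reduces it to the same order. Increasing $J$ affects only the constant, so $m$ can be an arbitrarily small power of $N$.

### 3.4 Sensitivity to the assumptions

Assumptions 3 and 4 will rarely hold exactly. Their violation is not amplified by $N$ or $d$.

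**Proposition 1 (Approximate Separability and Imperfect Probes).** *Keep Assumptions 1 and 2, and let $\mu_t^\dagger(R)=\mathbb E[Y(t,U)\mid R]$. Suppose that some $\Theta$ with $\|\Theta\|\le\kappa$ and some measurable $\mu_t:\mathbb R^d\to[-1,1]$ satisfy*

$$\mathbb E|\mu_t^\dagger(R)-\mu_t(Z+\Theta S)|^{1/\gamma}+\mathbb P(S\in\mathcal B_t,\,T\ne t)\le\eta^{1/\gamma},\qquad t=0,1.$$

*Then (4) holds with $K\eta$ added to its right-hand side.*

See Appendix S2.5. When $\rho^2<1/2$, we may take $\gamma=1/2$, so that $\eta$ is a root mean squared approximation error.

## 4 Minimax Lower Bounds

The lower bounds already hold for the simplest generator. Take $r=1$, a single prompt with zero mean, and $X=R$. Consider the threshold feature $T=\mathbf 1\{S>0\}$ and the band feature $T=\mathbf 1\{0<S<1\}$. Both satisfy Assumption 3. The *risk* of a procedure is the supremum of $\mathbb E|\hat\tau-\tau|$ over all models satisfying Assumptions 2 and 4.

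### 4.1 Arbitrary designs

A *sequential design* may choose each $R_i$ anywhere in $\mathbb R^{1+d}$, using earlier outcomes and external randomness. This includes steering, editing, and repeated use of one text.

**Theorem 3 (Optimality of the Exponent).** *Let $d\ge\lceil\log^2N\rceil+1$. For either feature, every sequential design and estimator have risk at least $N^{-\alpha-o(1)}$, where the $o(1)$ term depends only on $N$ and $\rho$. The same bound holds when $g_U$ is known, provided that the texts are generated in advance with the marginal distribution in Assumption 1.*

Appendix S2.6 contains the proof. By Theorems 2 and 3, the minimax exponent over all designs and estimators is exactly $\min\{1/2,1-\rho^2\}$ in these dimensions. Adapting to earlier outcomes does not improve it.

### 4.2 Independently generated texts

**Theorem 4 (The Cost of Independent Generation).** *Suppose that $Z_1,\dots,Z_N$ are independent standard normal vectors. Let $S_1,\dots,S_N$ be chosen in any way that is independent of these vectors and of the response functions. There are positive constants $c,K,d_0$, depending only on $\rho$, such that the following hold.*

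*(a) For the band feature, if $d_*=\min(d,N)\ge d_0$, every estimator has risk at least*

$$\sqrt{d_*/N}\;\exp(-K\log d_*/\log\log d_*).$$

*(b) For the threshold feature, if $d_*=\min(d,\sqrt N)\ge d_0$, every estimator has risk at least*

$$c\,d_*^{\rho^2}\big/\sqrt{N\log d_*}.$$

*Conversely, under Assumptions 1–4 with independent texts, the sample version of Theorem 1 has mean absolute error $O((d\log N/N)^\gamma)$.*

The proof is in Appendix S2.7. For the band feature with $\rho^2<1/2$, the minimax risk under independent generation is thus $\sqrt{\min(d,N)/N}$, up to a factor $N^{o(1)}$. For the threshold feature with $d\ge\sqrt N$, the exponent is at most $(1-\rho^2)/2$. This is strictly less than $\alpha$ for every $\rho\in(0,1)$. Both lower bounds apply to all methods of learning a deconfounder, and they continue to hold if the probe is steered.

## 5 Concluding Remarks

In the model studied here, observing the internal representation identifies the effect of a text feature. With independent texts, however, a near-parametric rate is out of reach in high dimensions. Control over the representation overcomes this limit. Coupling the noise across texts attains the exponent of an analyst who knows the confounding features, and no respondent sees a text from a different distribution.

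The results have limitations. They rest on Gaussian noise and linear separability, and the bound $\rho$ is a sensitivity parameter that the researcher must supply. The confidence intervals come from a risk bound, and we do not prove asymptotic normality or determine whether the factor $N^\varepsilon$ can be removed. The constant $K$ can grow quickly with $J$, $r$, and $b$. Finally, the max–min search is free of $d$ but exponential in $m$, and we have not evaluated it numerically. An efficient implementation is the natural next step.

---

# Supplementary Appendix

## S1 Auxiliary Lemmas

We use two standard facts. First, let $G,G'$ be jointly normal standard vectors with cross-covariance $zI$. If $\phi,\psi$ are square integrable and $\phi_k,\psi_k$ are their Hermite components of degree $k$, then

$$\mathbb E[\phi(G)\psi(G')]=\sum_{k\ge0}z^k\langle\phi_k,\psi_k\rangle, \tag{S1}$$

with inner products in Gaussian $L^2$ (O'Donnell, 2014, Chapter 11). Second, an average of $m$ independent copies of a centered variable with all moments finite has $2k$th moment $O(m^{-k})$, for every fixed $k$.

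### S1.1 Shifted derivatives of the density

**Lemma S1.** *Let $0\le k\le2J$, $u_1,\dots,u_k\in\mathbb R^{r+m}$, and $\nu\in[1,2]$. Let $h=(h_S,h_\xi)$ satisfy $|h_\xi|\le\bar\kappa|\delta|$. Then*

$$\Big\{\int|\partial_{u_1}\cdots\partial_{u_k}\pi_\delta(x+h)|^\nu\varphi_m(\xi)^{1-\nu}dx\Big\}^{1/\nu}\le K\prod_j|u_j|\,\exp\Big\{K|\delta|-\frac{1-(\nu-1)\bar\kappa^2}{2}|\delta|^2\Big\}.$$

*Proof.* By homogeneity, take $|u_j|=1$. The Leibniz rule gives $2^k$ terms. Each is a derivative of $\varphi_r(s-M_S(P))\beta_t(s-\delta)$ times a derivative of $\varphi_m$.

The first factor is supported in $\mathcal B_t+\delta$ and is bounded by $K\exp(K|\delta|-|\delta|^2/2)$. The second is $H\varphi_m$, where $H$ is a polynomial of degree at most $k$, with bounded coefficients, in at most $k$ linear forms of norm at most one. Completing the square gives

$$\int|H(\xi+h_\xi)|^\nu\varphi_m(\xi+h_\xi)^\nu\varphi_m(\xi)^{1-\nu}d\xi=e^{\nu(\nu-1)|h_\xi|^2/2}\,\mathbb E|H(G-(\nu-1)h_\xi)|^\nu,$$

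where $G\sim\mathcal N(0,I_m)$. The last expectation is at most $K(1+|h_\xi|)^{k\nu}$ for every $m$. Take $\nu$th roots and absorb powers of $1+|\delta|$ into $e^{K|\delta|}$. ∎

Every shift in (2) and (3) satisfies the hypothesis of this lemma. Since $|v_j|\le(1+\bar\kappa)|\delta|$, products of the $|v_j|$ can also be absorbed into $Ke^{K|\delta|}$.

### S1.2 The slice inherits the clean directions

Fix $t$ and $q\in\{q_1,\dots,q_J\}$. For given $\Gamma$ and $P$, define

$$F(s,\xi)=\mathbb E_W\,\mu_t\Big(M_Z(P)+\Theta s+\Gamma a_q(\xi)+\sqrt{1-|a_q(\xi)|^2}\,W\Big). \tag{S2}$$

Choose $1<c_1<c_2<1/\bar q$ and a smooth $\chi:\mathbb R\to[0,1]$ that equals one below $c_1$ and zero above $c_2$. These choices depend only on $\bar q$. Put

$$\tilde F(s,\xi)=\chi(|\xi|^2/m)\,F(s,\xi).$$

The variance in the Gaussian average (S2) is at least $1-\bar q$, and $a_q$ is linear on a neighborhood of the support of the cutoff. For fixed $\Gamma$, the function $\tilde F$ is therefore smooth with bounded derivatives.

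**Lemma S2.** *There are an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Km^{-J}$ and a matrix $C^*\in\mathcal C_m$ defined on $\mathcal E$, both depending on $\Gamma$ but not on $P$, with the following property. For all $P$, $x$, and $\delta$, the direction $v^*=(\delta,-C^*\delta)$ satisfies*

$$\mathbb E_\Gamma\big[\mathbf 1_{\mathcal E}\,|\partial_{v^*}^J\tilde F(x)|^2\big]\le K|\delta|^{2J}m^{-J}.$$

*Proof.* Let $r_0=\min(r,d)$. Rotate $\mathbb R^d$ so that the range of $\Theta$ lies in the first $r_0$ coordinates. This preserves the distributions of $\Gamma$ and $W$. Use subscripts 1 and 2 for the first $r_0$ rows and the remaining rows, so that $\Theta_2=0$. Define

$$\mathcal E=\Big\{\frac{\Gamma_1\Gamma_1^\top}{m}\succeq\frac{\kappa^2}{\bar\kappa^2q}I\Big\},\qquad C^*=\sqrt{m/q}\;\Gamma_1^\top(\Gamma_1\Gamma_1^\top)^{-1}\Theta_1 .$$

We have $\kappa^2/(\bar\kappa^2q)<1$. Markov's inequality for the $2J$th moments of the entries of $\Gamma_1\Gamma_1^\top/m-I$ then gives $\mathbb P(\mathcal E^c)\le Km^{-J}$. On $\mathcal E$,

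$$\|C^*\|\le\bar\kappa,\qquad\sqrt{q/m}\;\Gamma_1C^*=\Theta_1. \tag{S3}$$

Condition on a value of $\Gamma_1$ in $\mathcal E$. The matrix $\Gamma_2$ is still standard Gaussian. Fix $x=(s,\xi)$. We may assume $|\xi|^2<m/\bar q$, since otherwise $\tilde F$ vanishes near $x$. Write

$$a=\sqrt{q/m}\,\xi,\qquad\dot a=-\sqrt{q/m}\,C^*\delta,\qquad\text{so that}\qquad|a|^2<\bar q,\qquad|\dot a|\le\bar\kappa|\delta|/\sqrt m .$$

By (S3), the vector $\Theta_1(s+h\delta)+\Gamma_1(a+h\dot a)$ does not depend on $h\in\mathbb R$. For small $h$, it follows that $F(x+hv^*)=\Psi(a+h\dot a)$, where

$$\Psi(a')=\mathbb E_W\,\phi\Big(\sqrt{1-|a'|^2}\,W_1,\ \Gamma_2a'+\sqrt{1-|a'|^2}\,W_2\Big).$$

Here $\phi$ is a translate of $\mu_t$ that depends on neither $h$ nor $\Gamma_2$.

We bound the derivatives of $\Psi$ through its second moments. Write $\Psi(a')\Psi(a'')$ using independent copies of $W$. The second arguments of the two copies of $\phi$ are standard normal with cross-covariance $\langle a',a''\rangle I$. By (S1),

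$$\mathbb E_{\Gamma_2}[\Psi(a')\Psi(a'')]=Q(|a'|^2,|a''|^2,\langle a',a''\rangle),$$

$$Q(z_1,z_2,z_3)=\iint\varphi^{(1-z_1)}(u)\,\varphi^{(1-z_2)}(u')\sum_{k\ge0}z_3^k\,\langle\phi_k(u,\cdot),\phi_k(u',\cdot)\rangle\,du\,du'.$$

Here $\varphi^{(z)}$ is the $\mathcal N(0,zI_{r_0})$ density, and the Hermite expansion is in the second argument of $\phi$. If $d=r_0$, only the term $k=0$ is present.

Each inner product in the series has absolute value at most one. Thus every derivative of the series of fixed order is bounded on $|z_3|\le\bar q$. The derivatives of $\varphi^{(z)}$ in $z$ are bounded in $L^1(\mathbb R^{r_0})$ for $z\in[1-\bar q,1]$. Hence all derivatives of $Q$ of order at most $2J$ are bounded by $K$ on $[0,\bar q]^2\times[-\bar q,\bar q]$. This bound involves $r_0\le r$ but not $d$.

For $0\le k\le J$, we obtain

$$\mathbb E_{\Gamma_2}|\partial_{\dot a}^k\Psi(a)|^2=\partial_h^k\partial_{h'}^k\,Q\big(|a+h\dot a|^2,|a+h'\dot a|^2,\langle a+h\dot a,a+h'\dot a\rangle\big)\Big|_{h=h'=0}\le K|\dot a|^{2k}.$$

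Differentiation under the expectation is valid because the derivatives of $\Psi$ are locally bounded by polynomials in $\|\Gamma_2\|$. For the inequality, reduce to $|\dot a|=1$ by homogeneity. The three arguments of $Q$ are then quadratic polynomials in $(h,h')$ with bounded coefficients.

Finally, the $k$th derivative of $\chi(|\xi|^2/m)$ along $v^*$ is bounded by $K(|\delta|/\sqrt m)^k$. The Leibniz rule, followed by averaging over $\Gamma_1$, completes the proof. ∎

### S1.3 From the slice to the population

Let $\tau_t(q)=\mathbb E_P\int F\pi$, with $F$ as in (S2). This is the mean potential outcome on the realized slice, and it is a function of $\Gamma$.

**Lemma S3.** *We have $\mathbb E\big[\{\sum_j\ell_j\tau_t(q_j)-\tau_t\}^2\big]\le Km^{-J}$.*

*Proof.* Let $\phi(z)=\mathbb E\,\mu_t(M_Z(P)+\Theta S+z)$. Then

$$\tau_t(q)=\mathbb E\Big[\phi\big(\Gamma a_q(\xi)+\sqrt{1-|a_q(\xi)|^2}\,W\big)\,\Big|\,\Gamma\Big],\qquad\mathbb E\,\tau_t(q)=\tau_t.$$

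The $\ell_j$ are the Lagrange weights for evaluation at zero. Thus $\sum_j\ell_j=1$, and $\sum_j\ell_jq_j^l=0$ for $1\le l<J$. In particular, the quantity to be bounded is a variance.

Let $\xi,\xi'$ be independent standard normal vectors, and let

$$\omega=m^{-1}\langle\xi,\xi'\rangle\,\mathbf 1\{|\xi|^2\le m/\bar q,\ |\xi'|^2\le m/\bar q\}.$$

Then $\langle a_q(\xi),a_{q'}(\xi')\rangle=\sqrt{qq'}\,\omega$ and $q_J|\omega|\le\bar q<1$. By (S1),

$$\mathrm{Var}\Big\{\sum_j\ell_j\tau_t(q_j)\Big\}=\sum_{k\ge1}\langle\phi_k,\phi_k\rangle\Big(\sum_j\ell_jq_j^{k/2}\Big)^2\mathbb E[\omega^k].$$

Odd terms vanish because $\omega$ is symmetric. Even terms with $k<2J$ vanish by the choice of the $\ell_j$. For even $k\ge2J$, the multiplier of $\langle\phi_k,\phi_k\rangle$ is at most

$$\Big(\sum_j|\ell_j|\Big)^2\,\mathbb E[(q_J\omega)^{2J}]\le Km^{-J}.$$

Since $\sum_k\langle\phi_k,\phi_k\rangle\le1$, the result follows. ∎

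## S2 Proofs

### S2.1 Proof of Lemma 1

Let $u=(u_S,u_Z)\ne0$ lie in the row space of $B$. Given $P$, the largest correlation of $\langle u,R\rangle$ with a linear function of $S$ is $|u_S|/|u|$. Assumption 4 therefore gives $|u_S|\le\kappa|u_Z|$.

It follows that $u_Z\mapsto u_S$ is a well-defined linear map of norm at most $\kappa$ on a subspace of $\mathbb R^d$. Extend it by zero on the orthogonal complement, and call the extension $\Theta^\top$. Writing $B=(B_S,B_Z)$, we have $B_S=B_Z\Theta$, and so $BR=B_Z(Z+\Theta S)$. Take $\mu_t(z)=\mathbb E[Y(t,f(B_Zz))]$. ∎

### S2.2 Proof of Lemma 2

(a) Every shift in (2) has first block $\delta$. Thus $\beta_t$ and its derivatives are evaluated at $s$, which proves the claim about the support. On $\mathcal B_t$ we have $\varphi_r(s-M_S(P))\ge1/K$. Minkowski's inequality and Lemma S1 with $\nu=p$ give

$$\Big(\int|w_{C,C'}|^p\pi\Big)^{1/p}\le K\int_{\mathbb R^r}\exp\Big\{K|\delta|-\frac{1-(p-1)\bar\kappa^2}2|\delta|^2\Big\}d\delta.$$

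The integral is finite by (1).

(b) Differentiate the integrands of (2) along a segment in the convex set $\mathcal C_m^2$, with velocity $(\dot C,\dot C')$. Each resulting term either replaces one direction $v_j$ or adds one directional derivative. In both cases, the new direction has norm at most $(\|\dot C\|+\|\dot C'\|)|\delta|$, and the total order is at most $2J$. Apply Lemma S1 with $\nu=1$ and integrate.

(c) For fixed $x$ and $\delta$, let

$$I_k=\int_{\Delta_k}(D_k\pi_\delta)\Big(x+\sum_{j\le k}\lambda_jv_j\Big)d\lambda,\qquad I_0=\pi_\delta(x).$$

Integrating $\lambda_k$ from $0$ to $1-\sum_{j<k}\lambda_j$ gives

$$I_{k-1}-I_k=\int_{\Delta_{k-1}}(D_{k-1}\pi_\delta)\Big(x+v_k+\sum_{j<k}\lambda_j(v_j-v_k)\Big)d\lambda.$$

Sum over $k\le2J$ and integrate over $\delta$. Since $\int\pi_\delta\,d\delta=\pi$, we get $(1-w_{C,C'})\pi=\int I_{2J}\,d\delta$. Multiply by $F$ and integrate over $x$. Lemma S1 with $\nu=1$ justifies the change in the order of integration. ∎

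### S2.3 Proof of Theorem 1

Given $P$, let $F(s,\xi)=\mu_t(M_Z(P)+\xi+\Theta s)$. By Lemma 1, Lemma 2(a), and Assumption 3,

$$A_t(C,C')=\mathbb E_P\int w_{C,C'}F\pi,\qquad\tau_t=\mathbb E_P\int F\pi.$$

The function $F$ is invariant under translation along $v=(\delta,-\Theta\delta)$. For a Schwartz function $\psi$, the integral $\int F(x)\psi(x+hv)\,dx$ is therefore constant in $h$, and so $\int F\,\partial_v\psi=0$.

If $C=\Theta$ or $C'=\Theta$, the operator $D_2$ contains the factor $\partial_v$, and (3) vanishes. Hence $A_t(\Theta,C)=A_t(C,\Theta)=\tau_t$ for all $C$. By Lemma 2(b), $A_t$ is continuous on a compact set, and

$$\tau_t=\min_{C'}A_t(\Theta,C')\le\max_C\min_{C'}A_t(C,C')\le\max_CA_t(C,\Theta)=\tau_t.\qquad∎$$

### S2.4 Proof of Theorem 2

Fix $t$ and $j$, and write $q=q_j$. Given $\Gamma$, the observations in group $j$ are independent and identically distributed, and $(S_i,\xi_i)$ has density $\pi$ given $P_i$. By Lemma 2(a) and Assumption 3,

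$$A(C,C'):=\mathbb E[w_{C,C'}(S_i,\xi_i)Y_i\mid\Gamma]=\mathbb E_P\int w_{C,C'}F\pi,$$

with $F$ as in (S2). The function $A$ is bounded by $K$ and is $K$-Lipschitz.

*Step 1: sampling error.* Let $L=m\log N$, so that $\log(1+|\mathcal G|^2)\le KL$. By Lemma 2(a), clipping changes each mean by at most $K\Lambda^{1-p}$. Each clipped summand is bounded by $\Lambda$ and has second moment at most $K\Lambda^{2-p}$. Bernstein's maximal inequality (van der Vaart, 1998, Lemma 19.33), applied given $\Gamma$, yields

$$\mathbb E\max_{\mathcal G^2}|\hat A_{tj}-A|\le K\Big\{\Lambda^{1-p}+\sqrt{\Lambda^{2-p}L/n}+\Lambda L/n\Big\}\le K(L/N)^\gamma. \tag{S4}$$

*Step 2: bias in one row and one column.* Work on the event $\mathcal E$ of Lemma S2. Consider any pair with $C=C^*$ or $C'=C^*$. We have

$$\tau_t(q)-A(C,C')=\mathbb E_P\int(1-w_{C,C'})(F-\tilde F)\pi+\mathbb E_P\int(1-w_{C,C'})\tilde F\pi.$$

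By Hölder's inequality, the first term is at most $K\,\mathbb P(|\xi|^2>c_1m)^\gamma\le Km^{-J/2}$ in absolute value. For the second term, apply (3) to $\tilde F$, and call the innermost integral $\mathcal I(\delta,\lambda)$.

If $|\delta|^2>2\log N$, Lemma S1 with $\nu=1$ gives $|\mathcal I|\le K\exp(K|\delta|-|\delta|^2/2)$. Since $e^{-|\delta|^2/4}\le N^{-1/2}$ in this region, its total contribution is at most $KN^{-1/2}$.

If $|\delta|^2\le2\log N$, integrate by parts to move $J$ derivatives along $v^*$ onto $\tilde F$. The remaining factor is a shifted derivative of $\pi_\delta$ of order $J$. It vanishes unless $s$ lies in the ball $\mathcal B'=\mathcal B_t+(1-\sum_k\lambda_k)\delta$, which depends on neither matrix nor on $\Gamma$. The Cauchy–Schwarz inequality and Lemma S1 with $\nu=2$ give

$$|\mathcal I|\le KN^{\bar\kappa^2}e^{K|\delta|-|\delta|^2/2}\Big\{\int_{\mathcal B'}\int|\partial_{v^*}^J\tilde F(s,\xi)|^2\varphi_m(\xi)\,d\xi\,ds\Big\}^{1/2}.$$

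The right-hand side does not involve the other matrix of the pair, so it bounds the supremum over that matrix. Take expectations using Jensen's inequality and Lemma S2, and integrate over $\delta$, $\lambda$, and $P$. We obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{C=C^*\text{ or }C'=C^*}|A(C,C')-\tau_t(q)|\Big]\le K\big(N^{-1/2}+N^{\bar\kappa^2}m^{-J/2}\big). \tag{S5}$$

*Step 3: the max–min.* On $\mathcal E$, let $C^\circ\in\mathcal G$ be within $1/N$ of $C^*$. Then

$$\min_{C'\in\mathcal G}\hat A_{tj}(C^\circ,C')\le\hat\tau_{tj}\le\max_{C\in\mathcal G}\hat A_{tj}(C,C^\circ).$$

Thus $|\hat\tau_{tj}-\tau_t(q)|$ is at most the maximum in (S4), plus the supremum in (S5), plus $K/N$. On $\mathcal E^c$, it is at most the maximum in (S4) plus $K$. Since $\mathbb P(\mathcal E^c)\le Km^{-J}$ and $N^{-1/2}\le(L/N)^\gamma$,

$$\mathbb E|\hat\tau_{tj}-\tau_t(q_j)|\le K\big\{(L/N)^\gamma+N^{\bar\kappa^2}m^{-J/2}\big\}.$$

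Summing over $j$ and $t$ and applying Lemma S3 proves (4).

With the stated tuning parameters, $N^{\bar\kappa^2}m^{-J/2}\le N^{-1/2}$ and

$$(L/N)^\gamma\le KN^{-\gamma+\varepsilon/2}\sqrt{\log N}\le KN^{-\alpha+\varepsilon}.$$

The coverage statement follows from Markov's inequality. ∎

### S2.5 Proof of Proposition 1

Define $F$ from $(\Theta,\mu_t)$ by (S2), and let $A(C,C')=\mathbb E_P\int w_{C,C'}F\pi$. The conditional mean of $w_{C,C'}Y_i$ given $\Gamma$ now differs from $A(C,C')$ by $\mathbb E[w_{C,C'}\,e_t(R_i)\mid\Gamma]$, where

$$e_t(R)=\mathbf 1\{S\in\mathcal B_t\}\{\mu_T^\dagger(R)-\mu_t(Z+\Theta S)\}.$$

By Hölder's inequality, this difference is at most $K\,\mathbb E[|e_t(R_i)|^{1/\gamma}\mid\Gamma]^\gamma$ in absolute value, for all pairs simultaneously. Each $R_i$ has the distribution in Assumption 1, so Jensen's inequality bounds the expectation of this quantity by $K\eta$.

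Hence (S4) gains a term $K\eta$. The rest of the proof of Theorem 2 is unchanged, with target $\mathbb E\,\mu_t(Z+\Theta S)$. This target is within $\eta$ of $\tau_t$. ∎

### S2.6 Proof of Theorem 3

We use Le Cam's argument. Suppose that a null model has $\tau=0$ and that every model in a mixture has $\tau=\tau^*$. If the two distributions of the data are within total variation distance $1/2$, the risk is at least $|\tau^*|/4$. This follows by integrating $|\hat\tau|+|\hat\tau-\tau^*|\ge|\tau^*|$ against the minimum of the two distributions.

*The bound $N^{-1/2}$.* Let $Y_i(0,\cdot)=0$, and let $Y_i(1,\cdot)$ be a random sign with mean $0$ or $1/(2\sqrt N)$. The $\chi^2$ divergence between the two laws of all $N$ signs is at most $e^{1/4}-1<1$. The data are a function of these signs and independent randomness, and total variation is at most $\sqrt{\chi^2}/2$. The risk is therefore at least $1/(8\sqrt N)$.

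*The bound $N^{-(1-\rho^2)-o(1)}$.* Let $k=\lceil\log^2N\rceil$, and let $Z'$ be the first $k+1$ coordinates of $Z$. Let $\mathsf t_k$ be a Student variable with $k$ degrees of freedom, and choose $\zeta$ so that $\mathbb P(\mathsf t_k>\zeta)=1/(2N)$. For a unit vector $\theta\in\mathbb R^{k+1}$, define the cone

$$\mathcal D_\theta=\big\{u:\sqrt k\,\langle u,\theta\rangle<-\zeta\,|u-\langle u,\theta\rangle\theta|\big\}.$$

Let $U=Z'+\kappa S\theta$. Its canonical correlation with $S$ is $\rho$. Under the null, all outcomes are zero. Under alternative $\theta$, let $Y(t,u)=t\,\mathbf 1\{u\in\mathcal D_\theta\}$. Since $\langle U,\theta\rangle$ has variance $1/(1-\rho^2)$, every alternative has

$$\tau^*=\mathbb P\big(\mathsf t_k>\zeta\sqrt{1-\rho^2}\big).$$

For fixed $c\in(0,1)$, large $k$, and $z>0$, concentration of the $\chi_k^2$ distribution gives

$$\tfrac12\bar\Phi((1+c)z)\le\mathbb P(\mathsf t_k>z)\le\bar\Phi((1-c)z)+e^{-c'k},$$

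where $\bar\Phi$ is the normal tail function and $c'>0$ depends only on $c$. Because $k/\log N\to\infty$, it follows that $\zeta^2\sim2\log N$ and $\tau^*=N^{-(1-\rho^2)+o(1)}$.

Draw $\theta$ uniformly from the sphere. Run the design under the null and under the alternative with the same external randomness. The two runs agree until a nonzero outcome occurs. Such an outcome requires $S_i>0$ and $Z_i'+\kappa S_i\theta\in\mathcal D_\theta$, which together imply $Z_i'\in\mathcal D_\theta$.

In the null run, the $Z_i'$ are independent of $\theta$. By rotation invariance, any fixed vector lies in $\mathcal D_\theta$ with probability at most $\mathbb P(\mathsf t_k>\zeta)=1/(2N)$. A union bound shows that the runs differ with probability at most $1/2$, and Le Cam's argument applies.

For the case of known $g_U$, fix $\theta$ and use the same $U$ in both models. Each $Z_i'$ is now standard normal, so $\mathbb P(Z_i'\in\mathcal D_\theta)=1/(2N)$. The same union bound applies. ∎

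### S2.7 Proof of Theorem 4

Let $\mu:\mathbb R\to[-1,1]$ be measurable, let $G\sim\mathcal N(0,1)$, and put $\bar\mu(z)=\mathbb E\,\mu(z+G)$. Suppose that every $s$ in the treated region satisfies

$$\bar\mu(\kappa s)^2+\bar\mu'(\kappa s)^2\le\frac1{4N},\qquad\mathbb E[\mu(\kappa s+G)^2]\le\frac d{4N}. \tag{S6}$$

We first show that the risk is then at least $|\tau^*|/4$, where $\tau^*=\mathbb E\,\bar\mu(\kappa G)$.

Under the null, all outcomes are fair signs. For a unit vector $\theta\in\mathbb R^d$, let $U=\kappa S+\langle\theta,Z\rangle$, let $Y(1,u)$ be a sign with mean $\mu(u)$, and let $Y(0,u)$ be a fair sign. This model satisfies Assumption 4 and has ATE $\tau^*$. Its likelihood ratio against the null is $\prod_i\{1+Y_iT_i\mu(U_i)\}$.

Mix uniformly over $\theta$ and condition on $S_1,\dots,S_N$. Let $\omega=\langle\theta,\theta'\rangle$ for an independent copy $\theta'$. By (S1),

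$$1+\chi^2=\mathbb E_\omega\prod_{i:T_i=1}\Big\{1+\sum_{k\ge0}c_k(S_i)\,\omega^k\Big\},$$

where $c_k(s)$ is the squared norm of the Hermite component of degree $k$ of $\mu(\kappa s+\cdot)$. In particular, $c_0(s)=\bar\mu(\kappa s)^2$ and $c_1(s)=\bar\mu'(\kappa s)^2$. Each factor is nonnegative and, by (S6), at most $1+(1+d\omega^2)/(4N)$.

The even moments of $\sqrt d\,\omega$ are at most those of $G$. Indeed, $G$ has the law of $\omega$ times an independent $\chi_d$ variable, whose $2k$th moment is at least $d^k$. Hence

$$1+\chi^2\le e^{1/4}\,\mathbb E\,e^{G^2/4}=e^{1/4}\sqrt2<2.$$

The total variation distance is at most $1/2$, which proves the claim. It remains to choose $\mu$.

*(a) Band feature.* Let $k=\lceil\log d_*/\log\log d_*\rceil$ and

$$\mu^*(u)=e^{-2k}4^{-k}\sum_{l=-k}^k(-1)^l\binom{2k}{k+l}e^{2l^2/k}\cos(2lu/\sqrt k).$$

Then $|\mu^*|\le1$. Gaussian smoothing cancels the factors $e^{2l^2/k}$, so

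$$\mathbb E\,\mu^*(z+G)=e^{-2k}\sin^{2k}(z/\sqrt k).$$

On $[0,\kappa]$, this function and its derivative are bounded in absolute value by $e^{Kk}k^{-k}=d_*^{-1+o(1)}$. Thus $\mu=\frac12\sqrt{d_*/N}\,\mu^*$ satisfies (S6) for large $d_*$. Moreover,

$$\tau^*\ge\tfrac12\sqrt{d_*/N}\;e^{-2k}(\sin1)^{2k}\,\mathbb P(\sqrt k\le\kappa G\le2\sqrt k)\ge\sqrt{d_*/N}\;e^{-Kk}.$$

*(b) Threshold feature.* Choose $\zeta\ge1$ with $\varphi_1(\zeta)=1/d_*$, and let

$$\mu(u)=\frac{d_*}{3\sqrt N}\,\mathbf 1\{u<-\zeta\}.$$

For $s>0$, both $\bar\Phi(\zeta+\kappa s)$ and $\varphi_1(\zeta+\kappa s)$ are at most $1/d_*$. The left-hand sides in (S6) are therefore at most $2/(9N)$ and $d_*/(9N)$. The standard lower bound on the normal tail gives

$$\tau^*=\frac{d_*}{3\sqrt N}\,\bar\Phi\big(\zeta\sqrt{1-\rho^2}\big)\ge\frac{c\,d_*^{\rho^2}}{\sqrt{N\log d_*}}.$$

*The upper bound.* With independent texts, use the estimator of Section 3.3 with $J=1$, $m=d$, and $\xi_i=Z_i-M_Z(P_i)$. Step 1 of Appendix S2.4 applies unchanged. By Appendix S2.3, the row and column indexed by $\Theta$ have no bias. Step 3, with $C^*=\Theta$, gives the stated bound. ∎
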